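# Active embedding search for arbitrary priors: the price of paired comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a user's preference vector is drawn from a known population, and that we can learn about it only by showing the user two items and asking which is preferred. Each answer is one bit, but a restricted and possibly noisy one. We determine how much this restriction can cost. Let $D_n$ be the smallest mean squared error attainable with $n$ arbitrary, truthfully answered yes/no questions. For every prior in every dimension, $(1+\epsilon)n$ adaptive comparisons attain error $D_n+O(\epsilon^{-1}+\epsilon^{-2})(D_n+\sigma^2)$, where $\sigma$ measures the response noise. This holds for budgets from $n+O(\log n)$ up to exponential in $n$, with a universal constant, and we prove a matching lower bound. The guarantee needs no log-concavity, bounded support or low intrinsic dimension. In the noiseless case it gives the worst-case loss of tree-structured vector quantization, and shows that $A$-approximate nearest neighbor search among $N$ points takes $(1+\Theta(1/A))\log_2N$ halfspace tests.

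## 1 Introduction

We consider *pairwise search*, in which items and users share a Euclidean embedding and a user's preference point is estimated from choices between pairs of items. Canal, Massimino, Davenport and Rozell [1] studied this problem through information theory. Their lower bounds use only the fact that a response carries at most one bit, so they apply equally to any yes/no question. Their equiprobable, max-variance strategy (EPMV) matches these bounds in order, for shrinking the posterior volume, when the prior is uniform on a cube and the noise vanishes. This raises a basic question: are paired comparisons always about as informative as arbitrary questions?

The analysis in [1] rests on log-concavity of the posterior. A population of users may instead form clusters, lie near a curved set, or have structure at very different scales. An unrestricted questioner can exploit all of this, while a comparison can only cut space with a hyperplane. EPMV itself can be exponentially far from optimal for such priors (Section 4.1).

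*The main contribution of this work is to determine, up to a universal constant, the worst-case excess mean squared error of $m$ noisy paired comparisons over $n$ arbitrary questions.* Without noise, a fraction $\epsilon$ of extra queries brings the root mean squared error within a factor $1+O(1/\epsilon)$ of the unrestricted optimum, and no better dependence on $\epsilon$ is possible.

We develop two strategies, for small and large $\epsilon$ respectively. The first rests on a list decoding lemma: under any rule for placing a hyperplane with a random normal, the points that are often close to the hyperplane are confined to a few clusters. The lower bound shows that a shallow tree of hyperplanes cannot exploit the cluster structure of a random Gaussian mixture, even when it is designed with full knowledge of the mixture.

## 2 Background

### 2.1 Observation model

We use the ideal point model [2] with the logistic responses of [1]. A user at $w\in\mathbb R^d$ prefers $p$ to $q$ with probability
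$$f\big(k_{pq}(\|w-q\|^2-\|w-p\|^2)\big),\qquad f(t)=1/(1+e^{-t}).$$
Put $a=2(p-q)$ and $b=\|p\|^2-\|q\|^2$, and take the normalized noise constant $k_{pq}=k/\|a\|$ with $k\in(0,\infty]$ known. The response is then
$$Y=\operatorname{sign}\big(a^Tw-b+\|a\|\zeta/k\big),\tag{1}$$
where $\zeta$ is a fresh standard logistic variable and $\operatorname{sign}(0)=1$. The case $k=\infty$ is noiseless. We write
$$\sigma=\sqrt d/k.$$

As in the theoretical part of [1], items may be synthesized, so every $(a,b)$ with $a\ne0$ is an allowed query. Our upper bounds also apply to the constant and decaying noise models of [1], which reduce to (1) once $\|p-q\|$ is held fixed.

A *strategy* chooses queries adaptively, possibly at random, and outputs an estimate $\widehat W$. The letters $C$ and $c$ denote positive universal constants whose values may change, and $n\ge1$ and $m$ are integers.

### 2.2 Related work

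Search and ranking in an embedding were studied in [3, 4], and query synthesis under a Gaussian posterior in [5]. The guarantees of [1] concern a uniform prior and the determinant of the posterior covariance.

A deterministic noiseless strategy is a binary tree-structured vector quantizer [6]. Dasgupta and Freund [7] analyzed median cuts in random directions, which we also use. Their rates depend on a local covariance dimension, and their trees also split by distance from a point. Random projections are central to nearest neighbor search as well [10]. The trade-offs in [11] concern time and space, whereas we count halfspace tests.

The closest earlier results are [8] and [9]. Given $N$ centers, Makarychev and Shan [8] build an axis-aligned tree with $(1+\delta)N$ leaves in expectation. At each point, its expected squared error is within $O(\delta^{-1}\log^2N\log\log N)$ of that of the nearest center. They do not control depth, which must be $N-1$ for standard basis vectors. Our soft treatment of points near a cut is related to their idea of keeping such centers on both sides. Jalal, Karmalkar, Dimakis and Price [9] handle arbitrary priors. If $N$ balls of a given radius cover most of the mass, then $O(\log N)$ real-valued Gaussian measurements usually give error comparable to that radius plus the noise. Here we use one bit per query, obtain leading constant one on $\log_2N$, and control the mean squared error over all scales. To our knowledge, neither side of the resulting trade-off was known.

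We borrow several other tools. Querying a weighted median and discounting the losing side goes back to [12, 13]. The Fourier step in Lemma 3.4 follows Esseen's method [14]. Strategy 2 uses the linear estimator of [15] and Q-aggregation [16]. The lower bound combines Sibson's information [17] with the ideas of soft covering [18] and of bounding conductance through isoperimetry [19].

## 3 Query selection

We first state the two main theorems and then describe the strategies. Proofs are in the supplementary material.

### 3.1 Minimizing estimation error

Let $W\sim\mu$ have a finite second moment. Write $\mathrm{MSE}_m(\mu)$ for the infimum of $\mathbb E\|\widehat W-W\|^2$ over strategies that use at most $m$ comparisons. With $n$ arbitrary noiseless questions, the best attainable error is the quantization error
$$D_n(\mu)=\min_{|\mathcal X|\le2^n}\mathbb E\,\operatorname{dist}(W,\mathcal X)^2 .$$
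Indeed, $n$ answers lead to at most $2^n$ estimates, and they suffice to name the nearest point of a codebook $\mathcal X$. In particular $\mathrm{MSE}_m\ge D_m$. Define
$$\psi(m,n)=\frac{mn}{(m-n)^2},$$
which equals $\epsilon^{-1}+\epsilon^{-2}$ when $m=(1+\epsilon)n$.

**Theorem 3.1.** *There is a universal constant $C$ such that the following holds whenever $n+C\log_2(n+1)\le m\le2^n$. For every nonempty $\mathcal X\subset\mathbb R^d$ with $|\mathcal X|\le2^n$, some strategy with at most $m$ comparisons satisfies, for every $w\in\mathbb R^d$,*
$$\mathbb E\|\widehat W-w\|^2\le r^2+C\psi(m,n)(r^2+\sigma^2),\qquad r=\operatorname{dist}(w,\mathcal X).$$
*Consequently, for every prior $\mu$,*
$$\mathrm{MSE}_m(\mu)\le D_n(\mu)+C\psi(m,n)\big(D_n(\mu)+\sigma^2\big).$$

The strategy is not told $r$, and the budget holds on every run. The bound does not involve the diameter of $\mathcal X$, although a rare mistake could cost that diameter squared.

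### 3.2 Information theoretic framework

Counting one bit per response gives only $\mathrm{MSE}_m\ge D_m$. The next theorem shows that the whole correction in Theorem 3.1 is necessary, including its noise term.

**Theorem 3.2.** *There is a universal $c>0$ such that the following holds whenever $n+\log_2(n+1)\le m\le2^{cn}$. Let $d=m^2$, $D\ge0$ and $k\in(0,\infty]$. Then some prior $\mu$ on $\mathbb R^d$ has $D_n(\mu)\le D$ and*
$$\mathrm{MSE}_m(\mu)\ge D+c\,\psi(m,n)(D+\sigma^2).$$

Thus, in the common range of the two theorems and for $d=m^2$,
$$\sup_{\mu:\,D_n(\mu)\le D}\mathrm{MSE}_m(\mu)=D+\Theta\!\left(\frac{mn}{(m-n)^2}\Big(D+\frac d{k^2}\Big)\right).$$

The lower bound comes from limiting what comparisons reveal about the center of a user's cluster. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $G\sim\gamma$.

**Lemma 3.3.** *Let $\lambda>0$, $\tau\ge0$ and $\max(\tau,1/k)=1$. Fix a deterministic strategy with $m$ comparisons. Let $L_y(x)$ be the probability of the response sequence $y$ when $W=\lambda x+\tau G$. Then*
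$$\sum_{y\in\{\pm1\}^m}\|L_y\|_{L^2(\gamma)}\le\theta^{m/2},\qquad \theta=\min\Big\{\big(1+\tfrac{\lambda^2}2\big)^2,\ 2-\frac1{6\lambda+3}\Big\}.$$

In terms of Sibson's information of order two, each response reveals at most $\log_2\theta$ bits about a Gaussian center. For large $\lambda$ this is $1-\Theta(1/\lambda)$.

### 3.3 Strategy 1: Median-cut, random-direction

To use only $(1+\epsilon)n$ queries, we must discard nearly half of the codebook at each step. A median cut does so, but it may separate the user from the nearest codeword. We therefore discount codewords on the losing side gradually, using the kernel
$$K(t)=\frac1{1+t^2}.$$
Codewords that are often close to the cut would slow the search. The following lemma says that a short list accounts for all of them.

**Lemma 3.4.** *Let $\mathcal X\subset\mathbb R^d$ be finite and nonempty, let $b:\mathbb R^d\to\mathbb R$ be measurable, and let $0<\eta\le1/10$. There is a nonempty $\Lambda\subseteq\mathcal X$ with $|\Lambda|\le C\eta^{-7}$ such that, for all $x\in\mathcal X\setminus\Lambda$ and $\|v\|\le1$,*
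$$\mathbb E\left[e^{G^Tv}\,K\!\left(\frac{G^Tx-b(G)}{\eta\operatorname{dist}(x,\Lambda)}\right)\right]\le20\eta .$$

Each codeword thus receives its own margin, proportional to its distance from the list. This is why the strategy needs no knowledge of scale.

> **Algorithm 1: Median cuts with a shortlist**
>
> **Input:** $\mathcal X$, positive weights $\pi$ of total at most 1, $\eta\le1/10$, and $T$.
>
> Set $\omega\leftarrow\pi$. For $i=1,\dots,T$, stopping early if $\omega\equiv0$:
>
> 1. For $g\in\mathbb R^d$, let $b_i(g)$ be the smallest $\omega$-weighted median of the numbers $g^Tx$, $x\in\mathcal X$.
> 2. Take $\Lambda_i$ from Lemma 3.4 applied to $b_i$. For $x\notin\Lambda_i$, put $\rho_i(x)=\eta\operatorname{dist}(x,\Lambda_i)$ and $\kappa_x(g)=K\big((g^Tx-b_i(g))/\rho_i(x)\big)$.
> 3. Draw $g\sim\gamma$ conditioned on $\|g\|\le2\sqrt d$ and $\sum_{x\notin\Lambda_i}\omega(x)\kappa_x(g)\le80\eta\sum_x\omega(x)$.
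> 4. Ask the comparison $(g,b_i(g))$ and receive $Y_i$.
> 5. Set $\omega(x)\leftarrow0$ on $\Lambda_i$. For every other $x$ with $Y_i(g^Tx-b_i(g))\le0$, multiply $\omega(x)$ by $\kappa_x(g)$.
>
> **Output:** $\Lambda=\bigcup_i\Lambda_i$, which has at most $CT\eta^{-7}$ points.

**Proposition 3.5.** *Let $w\in\mathbb R^d$, and let $x\in\mathcal X$ satisfy $\log_2(1/\pi(x))\le(1-233\eta)T$. For all $s>2\|w-x\|+16\sigma$ and $t\ge400$,*
$$P\big(\operatorname{dist}(x,\Lambda)>ts/\eta\big)\le e^{-(t-400)\eta T}.$$
*In particular, if $\eta T\ge1/500$, then $\mathbb E\operatorname{dist}(w,\Lambda)^2\le C\eta^{-2}(\|w-x\|^2+\sigma^2)$.*

Running Algorithm 1 twice more on its own output leaves so few points that we can compare them directly.

**Proposition 3.6.** *Let $|\mathcal X|\le2^n$ and $1/n\le\epsilon\le1$. Some strategy with at most $(1+\epsilon)n+C\log_2(n+1)$ comparisons returns $\widehat W\in\mathcal X$ such that, for every $w$,*
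$$\mathbb E\|\widehat W-w\|^2\le C\epsilon^{-2}\big(\operatorname{dist}(w,\mathcal X)^2+\sigma^2\big).$$
*For odd $R$, the same holds with $\sigma^2/R$ in place of $\sigma^2$, using $R$ times as many comparisons.*

### 3.4 Strategy 2: Direction, then distance

With a larger budget we can bring the coefficient of $\operatorname{dist}(w,\mathcal X)^2$ close to one. We pass random hyperplanes through a preliminary estimate $w_0$. The responses depend on the direction of $w-w_0$, and the codebook lets us estimate that direction with no dimension factor in the number of queries. We then search along the resulting line.

**Proposition 3.7.** *Let $|\mathcal X|\le2^n$, $w_0\in\mathbb R^d$ and $0<\delta\le1$. Some strategy with at most $C\delta^{-2}(n+\log_2(1/\delta))$ comparisons satisfies, for every $w$,*
$$\mathbb E\|\widehat W-w\|^2\le\operatorname{dist}(w,\mathcal X)^2+C\delta^2\big(\|w-w_0\|^2+\sigma^2\big).$$

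Theorem 3.1 follows by using Strategy 1 alone when $m=O(n)$, and otherwise using it to supply $w_0$.

## 4 Results

### 4.1 Methods comparison

EPMV does not satisfy Theorem 3.1. Let $N=2^n$, $k=\infty$ and $W=(e_I,U)$, where $e_I$ is a uniformly random standard basis vector of $\mathbb R^N$. Let $U\in\mathbb R^{2n}$ be independent of $I$, with independent centered uniform coordinates of distinct variances in $(2/N,3/N)$.

The covariance of $e_I$ has norm $1/N$, so EPMV spends its first $2n$ queries bisecting each coordinate of $U$ once. Its error is then still at least $1-1/N$. Since $D_n\le6n/N$, our strategy attains error $O(n2^{-n})$ with the same budget.

EPMV does have the advantage that it needs no budget in advance. Strategy 1 can also serve all budgets at once.

**Corollary 4.1.** *For $\epsilon\in(0,1]$ there is $n_0(\epsilon)$ with the following property. For every prior and every horizon $H$, one strategy has running estimates satisfying*
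$$\mathbb E\|\widehat W_m-W\|^2\le C\epsilon^{-2}(D_n+\sigma^2)$$
*whenever $n\ge n_0(\epsilon)$ and $(1+\epsilon)n\le m\le H$.*

*Proof.* Take the union of optimal codebooks for $n\le H$. Give each point of the $n$th codebook weight $2^{-n}/(n(n+1))$, adding the weights of repeated points. Run Algorithm 1 with $\eta=\epsilon/2000$.

After each round $T_j=\lceil(1+\epsilon/8)^j\rceil$, pause and update the estimate by applying Proposition 3.6, with parameter 1, to the current list. This costs $O(\log(T_j/\eta))$ comparisons. After $m$ comparisons, the last completed update therefore has $T_j\ge m/(1+\epsilon/8)-O_\epsilon(\log^2m)$. For $n\ge n_0(\epsilon)$ this gives $(1-233\eta)T_j\ge n+\log_2(n(n+1))$ and $\eta T_j\ge1$, so Proposition 3.5 applies. ∎

### 4.2 Quantization and nearest neighbor search

Set $k=\infty$ in Theorem 3.1 and fix a good random seed. Then every source has a binary tree-structured quantizer of depth $m$ with distortion at most $(1+C\psi(m,n))D_n$. By Theorem 3.2 this is sharp up to $C$. The proofs also give the following.

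**Corollary 4.2.** *Let $C\le A\le cn/\log_2(n+1)$. Consider finding, with probability $2/3$ for every $w$, a point of $\mathcal X$ within distance $A\operatorname{dist}(w,\mathcal X)$ of $w$. In the worst case over dimensions and sets of $2^n$ points, the number of adaptive halfspace tests required is $(1+\Theta(1/A))n$.*

*Proof.* For the upper bound, use Proposition 3.6 with $\epsilon=C/A$ and Markov's inequality.

For the lower bound, use the mixture of Section A.2 with $\tau=1$, $k=\infty$ and $m=n+\lceil c'n/A\rceil$. For a small enough constant $c'$ we have $\lambda\ge3A$. With probability at least $0.9$ we have $\|G\|\le1.1\sqrt d$, and then (6) shows that $\lambda x_I$ is the only valid answer. By (8), no strategy finds it with probability above $0.11$. ∎

### 4.3 Discussion

Paired comparisons are nearly as informative as arbitrary questions for every population of users, with a loss that is now known up to a constant. Three limits of the result should be noted. It bounds the number of queries, and we make no claim that the lists in Lemma 3.4 can be computed efficiently. It uses synthesized pairs rather than a fixed catalog. Finally, sharpness is over the worst prior, and particular priors can be much easier.

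## References

1. G. Canal, A. Massimino, M. Davenport and C. Rozell, "Active embedding search via noisy paired comparisons," ICML, 2019. arXiv:1905.04363.
2. C. Coombs, "Psychological scaling without a unit of measurement," *Psychol. Rev.*, 1950.
3. K. Jamieson and R. Nowak, "Active ranking using pairwise comparisons," NeurIPS, 2011.
4. A. Massimino and M. Davenport, "As you like it: localization via paired comparisons," *JMLR*, 2021.
5. N. Nadagouda, N. Ahad, M. Tucker and M. Davenport, "Active query synthesis for preference learning," arXiv:2605.26072, 2026.
6. R. Gray and D. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, 1998.
7. S. Dasgupta and Y. Freund, "Random projection trees for vector quantization," *IEEE Trans. Inf. Theory*, 2009.
8. K. Makarychev and L. Shan, "Explainable k-means. Don't be greedy, plant bigger trees!," STOC, 2022.
9. A. Jalal, S. Karmalkar, A. Dimakis and E. Price, "Instance-optimal compressed sensing via posterior sampling," ICML, 2021.
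10. E. Kushilevitz, R. Ostrovsky and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, 2000.
11. A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," SODA, 2017.
12. M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, 1963.
13. M. Burnashev and K. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Inf. Transm.*, 1974.
14. C.-G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrsch. Verw. Gebiete*, 1968.
15. Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression," *IEEE Trans. Inf. Theory*, 2013.
16. D. Dai, P. Rigollet and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," *Ann. Statist.*, 2012.
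17. R. Sibson, "Information radius," *Z. Wahrsch. Verw. Gebiete*, 1969.
18. A. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.
19. L. Lovász, "Hit-and-run mixes fast," *Math. Program.*, 1999.
20. A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math.*, 1973.
21. H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.
22. L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.
23. G. Pisier, "Probabilistic methods in the geometry of Banach spaces," Lecture Notes in Math. 1206, 1986.
24. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford, 2013.

## A Supplementary material

We start with a lemma on repeated queries.

**Lemma A.1.** *For odd $R$, the majority of $R$ responses to one query has the form (1) with $k\sqrt R$ in place of $k$ and with a noise variable $\zeta'$ satisfying $\mathbb Ee^{|\zeta'|/4}\le5$. The distance from $w$ to the winning item exceeds the distance to the nearer item by at most $2|\zeta'|/(k\sqrt R)$.*

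*Proof.* Take $\zeta'$ to be $\sqrt R$ times the median of the $R$ logistic variables. By Chernoff's bound, the median exceeds $t\ge0$ with probability at most $(4f(t)(1-f(t)))^{R/2}=\cosh(t/2)^{-R}$. Since $t^{-2}\ln\cosh t$ is decreasing,
$$P(|\zeta'|>t)\le2/\cosh(t/2)\le4e^{-t/2}.$$
Integration gives the moment bound. The farther item can win only if $w$ is within $|\zeta'|/(k\sqrt R)$ of the bisector, and the triangle inequality gives the last claim. ∎

We also use the following published facts. Marginals of log-concave functions are log-concave [20]. If a probability density is a log-concave function times a Gaussian density of covariance $\tau^2I$, then every smooth $h$ satisfies
$$\operatorname{Var}h\le\tau^2\,\mathbb E\|\nabla h\|^2,\qquad \mathbb E|h-\mathbb Eh|\le2\tau\,\mathbb E\|\nabla h\|.\tag{2}$$
The first inequality is from [21]. The second holds for Gaussians [23] and transfers by Caffarelli's contraction theorem [22]. Finally, i.i.d. nonnegative variables satisfy [24]
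$$P\Big(\tfrac1N\textstyle\sum_{i=1}^NX_i\le\mathbb EX_1-s\Big)\le\exp\big(-Ns^2/(2\,\mathbb EX_1^2)\big).\tag{3}$$

### A.1 Proof of Theorem 3.1

Let $C_1\ge2$ bound the constants in the query counts of Propositions 3.6 and 3.7, and assume $m-n\ge2C_1\log_2(n+1)$.

If $m\le4C_1n$, apply Proposition 3.6 with $\epsilon=\min\{1,(m-n)/(2n)\}$. It uses at most $m$ comparisons, and $\epsilon^{-2}\le C\psi(m,n)$ in this range.

If $m>4C_1n$, apply it with $\epsilon=1$, at a cost of at most $(2+C_1)n\le m/2$. This gives $w_0$ with $\mathbb E\|w_0-w\|^2\le C(r^2+\sigma^2)$. Then apply Proposition 3.7 with $\delta^2=4C_1n/m$. Since $\log_2(1/\delta)\le\log_2m\le n$, its cost is at most $m/2$. The bound follows because $n/m\le\psi(m,n)$.

For a prior, take an optimal codebook and integrate over $w$. ∎

### A.2 Proof of Theorem 3.2

The claim is trivial if $D=\sigma=0$. Otherwise put $\tau^2=D/d$ and rescale so that $\max(\tau,1/k)=1$. Since $2\le m\le2^{cn}$, choosing $c$ small lets us assume that $n$ exceeds any fixed constant. Put
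$$N=2^n,\qquad\lambda^2=10^{-7}\psi(m,n),\qquad\Gamma=\theta^{m/2},$$
with $\theta$ as in Lemma 3.3.

**Parameters.** We claim that
$$\Gamma^2\le N/m^5.\tag{4}$$
Write $m=(1+\epsilon)n$. If $\epsilon\le10^{-3}$, then $12\lambda+6\le1/(20\epsilon)$, so $\log_2\theta\le1-20\epsilon$. Hence
$$m\log_2\theta\le n-19(m-n)\le n-5\log_2m.$$
If $\epsilon>10^{-3}$, then
$$m\log_2\theta\le m\lambda^2\log_2e=10^{-7}n(1+1/\epsilon)^2\log_2e\le n/2,$$
and $5\log_2m\le n/2$ for $c\le1/10$. This proves (4).

**Choosing the prior.** Let $h=4^{-m}$. Let $\mathcal Q$ consist of the queries whose normal lies in a fixed $h^2$-net of the unit sphere and whose threshold lies in $h\mathbb Z\cap[-1/h,1/h]$. We can arrange $\ln|\mathcal Q|\le Cdm$. There are then at most $e^{Cm^4}$ sequences of $m$ queries from $\mathcal Q$ together with responses. Each sequence has a likelihood $L(x)$ under $W=\lambda x+\tau G$. Write $\|L\|$ for its $L^2(\gamma)$ norm and put $t_L=10\Gamma\|L\|$.

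Draw $x_1,\dots,x_N$ independently from $\gamma$. For nonzero $L$, the inequality $(L-t_L)_+\le L^2/(4t_L)$ gives
$$\mathbb E_\gamma\min(L,t_L)\ge\mathbb E_\gamma L-\|L\|/(40\Gamma).$$
By (3) and (4), outside an event of probability $e^{-m^5/800}$,
$$\frac1N\sum_i\min(L(x_i),t_L)\ge\mathbb E_\gamma L-\frac{3\|L\|}{40\Gamma}.\tag{5}$$
By Bernstein's inequality, outside an event of probability $2N^2e^{-c''d}$ for a universal $c''>0$,
$$\big|x_i^Tx_j-d\,\mathbf 1_{i=j}\big|\le d/100\quad\text{for all }i,j.\tag{6}$$
By a union bound we can fix points satisfying (6), and (5) for every $L$. Let $\mu$ be the law of
$$W=\lambda x_I+\tau G,$$
where $I$ is uniform on $\{1,\dots,N\}$ and independent of $G$. Then $D_n(\mu)\le\tau^2d=D$.

**The cluster cannot be identified.** By fixing the random seed and padding with extra queries, it suffices to treat deterministic strategies with exactly $m$ comparisons. Suppose first that all queries lie in $\mathcal Q$. The best probability of guessing $I$ is
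$$\frac1N\sum_y\max_iL_y(x_i)\le\frac1N\sum_y\Big(t_{L_y}+\sum_i(L_y(x_i)-t_{L_y})_+\Big)\le\frac{10\Gamma^2}N+\frac3{40}\le0.1.\tag{7}$$
Here we used (5), Lemma 3.3 and $\sum_yL_y\equiv1$.

For a general strategy, normalize each query $(a,b)$ so that $\|a\|=1$, and round it to the nearest $(a',b')\in\mathcal Q$. The variable $V=a^TW+\zeta/k$ has density at most 1. Since $\lambda\le m$, both $\mathbb E\|W\|$ and $\mathbb E|V|$ are at most $Cm^2$. With the same noise, rounding can change the response only if
$$|(a-a')^TW|>h,\qquad|V-b|\le2h,\qquad\text{or}\qquad|V|\ge1/h-2h.$$
These events have total probability at most $Cm^2h$. The decision tree has fewer than $2^m$ internal nodes, so the response sequence changes with probability at most $Cm^22^{-m}\le0.01$. Thus every strategy satisfies
$$\mathbb E\max_iP(I=i\mid Y^m)\le0.11,\tag{8}$$
where $Y^m$ is its response sequence.

**Estimation error.** By (6) and (8), $\mathbb E\|\mathbb E[x_I\mid Y^m]\|^2\le0.12d\le d/4$. Jensen's inequality applied to $e^{v^TG}$ gives $\|\mathbb E[G\mid Y^m=y]\|^2\le2\ln(1/P(y))$. Hence
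$$\mathbb E\|\mathbb E[G\mid Y^m]\|^2\le2m\le\lambda^2d/16,$$
where the last step uses $\lambda^2d\ge10^{-7}nm$. The triangle inequality now gives $\mathbb E\|\mathbb E[W\mid Y^m]\|^2\le\frac9{16}\lambda^2d$. The error of any estimate is at least
$$\mathbb E\|W\|^2-\mathbb E\|\mathbb E[W\mid Y^m]\|^2\ge D+\big(0.99-\tfrac9{16}\big)\lambda^2d.$$
Our normalization gives $d=\max(D,\sigma^2)\ge(D+\sigma^2)/2$, which finishes the proof. ∎

### A.3 Proof of Lemma 3.3

Fix a partial response sequence $y$. Its likelihood $\ell_y(w)$ given $W=w$ is log-concave. Therefore so is $L_y(x)=\mathbb E\,\ell_y(\lambda x+\tau G)$. The function $L_y$ is either identically zero, in which case we discard it, or everywhere positive.

Let $\phi=L_{(y,+1)}/L_y$, and let $\nu$ be the probability measure proportional to $L_y^2\,d\gamma$. The norms of the two children of $y$ sum to $S\|L_y\|$, where
$$S=\sqrt{\mathbb E_\nu\phi^2}+\sqrt{\mathbb E_\nu(1-\phi)^2}.$$
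By induction it suffices to prove $S^2\le\theta$. Note that $\nu$ satisfies (2) with unit variance parameter.

**A gradient bound.** We claim that
$$\|\nabla\phi\|^2\le\lambda^2\phi(1-\phi).\tag{9}$$
Let $F(w)$ be the probability that the next response is $+1$. When $k=1$ we have $\|\nabla F\|^2\le F(1-F)$. If $\tau=0$, then $k=1$ and $\phi(x)=F(\lambda x)$, so (9) holds.

If $\tau>0$, then $\phi(x)$ is the mean of $F$ under the density proportional to $\ell_y(w)e^{-\|w-\lambda x\|^2/(2\tau^2)}$. Under this density, $\nabla\phi=\lambda\tau^{-2}\operatorname{Cov}(F,W)$. Cauchy–Schwarz and (2) for linear functions give
$$\|\nabla\phi\|^2\le\lambda^2\tau^{-2}\operatorname{Var}F.$$
If $\tau=1$, use $\operatorname{Var}F\le\phi(1-\phi)$. Otherwise $k=1$, and (2) gives $\operatorname{Var}F\le\tau^2\,\mathbb E[F(1-F)]\le\tau^2\phi(1-\phi)$. This proves (9).

**First bound.** Put $p=\mathbb E_\nu\phi$, $V=\operatorname{Var}_\nu\phi$ and $z=\mathbb E_\nu[\phi(1-\phi)]$, so that $V+z=p(1-p)$. If $p\in\{0,1\}$, then $S=1$. Otherwise (2) and (9) give $V\le\lambda^2p(1-p)$, and
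$$S=\sqrt{p^2+V}+\sqrt{(1-p)^2+V}\le1+\frac V{2p(1-p)}\le1+\frac{\lambda^2}2 .$$

**Second bound.** Let $\chi=3\phi^2-2\phi^3$. Then $|\chi-\phi|\le\phi(1-\phi)$, and (9) gives $\|\nabla\chi\|\le3\lambda\phi(1-\phi)$. By (2),
$$V\le\mathbb E_\nu|\phi-p|\le2z+\mathbb E_\nu|\chi-\mathbb E_\nu\chi|\le(6\lambda+2)z .$$
Hence $z\ge p(1-p)/(6\lambda+3)$. The two radicands in $S$ have sum $1-2z$ and difference $2p-1$. Using $S^2\le2$, we get
$$S^2=2-4z-\frac{(2p-1)^2}{S^2}\le2-\frac{4p(1-p)+(2p-1)^2}{6\lambda+3}=2-\frac1{6\lambda+3}.\qquad∎$$

### A.4 Proof of Lemma 3.4

We may assume $|\mathcal X|\ge2$. Write $u_x=|G^Tx-b(G)|$. A *scale* is an integer power of two between $\eta$ times the smallest and $2\eta$ times the largest interpoint distance. There are finitely many scales. Call $x\in\mathcal X$ *close at scale $\rho$* if
$$\mathbb E[e^{G^Tv}K(u_x/\rho)]>20\eta\quad\text{for some }\|v\|\le1.$$
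It suffices to find a nonempty $\Lambda$ of the stated size such that
$$x\text{ close at scale }\rho\ \Longrightarrow\ \operatorname{dist}(x,\Lambda)<\rho/(2\eta).\tag{10}$$
Indeed, let $t=\operatorname{dist}(x,\Lambda)>0$. By (10), $x$ is not close at the scale $\rho\in[\eta t,2\eta t)$, and $K(u_x/\rho)$ increases with $\rho$. If no point is close at any scale, any singleton works.

**Step 1: one scale.** Suppose $x_1,\dots,x_\ell$ are close at scale $\rho$, with witnesses $v_j$ and pairwise distances at least $\rho/(2\eta)$. Put
$$H(s)=\sum_j\exp(G^Tv_j+\mathrm isG^Tx_j/\rho).$$
The Gaussian moment generating function gives
$$\mathbb E|H(s)|^2\le\sum_{j,j'}\exp\Big(\frac{\|v_j+v_{j'}\|^2}2-\frac{s^2\|x_j-x_{j'}\|^2}{2\rho^2}\Big)\le e^2\big(\ell+\ell^2e^{-s^2/(8\eta^2)}\big).$$
We have $K(t)=\frac12\int e^{-|s|}e^{\mathrm ist}ds$. In this representation $b(G)$ contributes only a common factor of modulus one. Hence
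$$20\eta\ell<\frac12\int e^{-|s|}\,\mathbb E|H(s)|\,ds\le e\sqrt\ell+2e\sqrt\pi\,\eta\ell .$$
Since $2e\sqrt\pi<10$, we obtain $\ell\le\eta^{-2}$.

**Step 2: a coarse list for all scales.** We will use
$$K(u_x/\rho)^2\le\mathbf 1\{u_x\le\rho/\eta\}+\eta^4.\tag{11}$$
If $x$ is close at scale $\rho$, Cauchy–Schwarz gives $\mathbb EK(u_x/\rho)^2\ge400\eta^2/e^2$. So the event $\{u_x\le\rho/\eta\}$ has probability at least $50\eta^2$.

Go through the close pairs $(x,\rho)$ in order of increasing $\rho$. Add $x$ to a list $\Lambda_0$ if it is at distance at least $\rho\eta^{-5}$ from all points already added. For two selected pairs with $\rho'\le\rho$, both events can occur only if $|G^T(x-x')|\le2\rho/\eta$. This has probability at most $2\eta^4$.

If $\ell=\lceil\eta^{-2}\rceil$ pairs were selected, Bonferroni's inequality would give $1\ge50\ell\eta^2-\ell^2\eta^4\ge46$. Therefore $|\Lambda_0|\le\eta^{-2}$. By construction, every close pair has $\operatorname{dist}(x,\Lambda_0)<\rho\eta^{-5}$.

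**Step 3: few scales need repair.** Suppose a close pair $(x,\rho)$ violates (10) for $\Lambda_0$. Its nearest point $x'\in\Lambda_0$ satisfies
$$\rho/(2\eta)\le\|x-x'\|<\rho\eta^{-5}.$$
On the event $\{u_{x'}\le\rho\}$ we have $K(u_x/\rho)\le3K(G^T(x-x')/\rho)$. Weighting by $e^{G^Tv}$ shifts the Gaussian and multiplies its mass by at most $\sqrt e$. Since $\int K=\pi$,
$$\mathbb E\big[e^{G^Tv}K(u_x/\rho);\,u_{x'}\le\rho\big]\le\frac{3\sqrt e\,\pi\rho}{\sqrt{2\pi}\,\|x-x'\|}\le13\eta .$$
For a witness $v$, the event $\{u_{x'}>\rho\}$ thus contributes more than $7\eta$. By Cauchy–Schwarz and (11),
$$P(u_{x'}>\rho,\ u_x\le\rho/\eta)\ge49\eta^2/e^2-\eta^4\ge6\eta^2.$$
By Chebyshev's inequality, $|G^T(x-x')|\le\rho\eta^{-6}$ except with probability $\eta^2$. Hence
$$P\big(\rho<u_{x'}\le2\rho\eta^{-6}\big)\ge5\eta^2.\tag{12}$$

As $\rho$ ranges over powers of two, each real number lies in at most $C/\eta$ of the intervals $(\rho,2\rho\eta^{-6}]$. So each $x'$ satisfies (12) for at most $C\eta^{-3}$ scales, and violations occur at no more than $C\eta^{-5}$ scales in total.

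At each such scale $\rho$, add to $\Lambda_0$ a maximal set of points that are close at scale $\rho$ and pairwise at least $\rho/(2\eta)$ apart. Maximality gives (10). By Step 1, the resulting list has at most $C\eta^{-7}$ points. ∎

### A.5 Proof of Proposition 3.5

**Total weight.** Apply Lemma 3.4 with $v=0$ and Markov's inequality. Each of the two conditions in line 3 of Algorithm 1 fails with probability at most $1/4$. Given the past, the density of $g$ is therefore at most twice the Gaussian density.

The points strictly on the indicated side of a median carry at most half of the weight. After the update, the other points carry at most $80\eta$ times the old total. The final total weight is thus at most
$$(1/2+80\eta)^T\le2^{-T}e^{160\eta T}.$$

**The weight of $x$.** Consider round $i$, and put $u=|g^Tx-b_i(g)|$ and $\rho=\eta\operatorname{dist}(x,\Lambda_i)$. Define
$$Z_i=\ln(1+u^2/\rho^2)$$
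if the round takes place, $\rho>ts$, and $Y_i(g^Tx-b_i(g))\le0$. Otherwise let $Z_i=0$.

On the event $\operatorname{dist}(x,\Lambda)>ts/\eta$, the algorithm does not stop early, and the final weight of $x$ is $\pi(x)e^{-\sum_iZ_i}$. By assumption $\pi(x)\ge2^{-T}e^{161\eta T}$. So this event implies
$$\textstyle\sum_iZ_i\ge\eta T.\tag{13}$$

**An exponential moment.** By (1), $Y_i=\operatorname{sign}(g^Tx-b_i(g)+\xi)$, where $\xi=g^T(w-x)+\|g\|\zeta/k$. If $Z_i>0$, then $u\le|\xi|$. Put $X=|\xi|/s$, so that $u/\rho\le X/t$ in that case. The inequality $\ln(1+y^2)\le|y|$ then gives both $tZ_i\le X$ and $1\le K(u/\rho)e^X$. Whenever $\rho>ts$, it follows that
$$e^{tZ_i}\le1+K(u/\rho)e^{2X}.$$

Let $v=2(w-x)/s$. Then $\|v\|\le1$ and $2X\le|g^Tv|+|\zeta|/4$. The value of $\rho$ is fixed before $g$ is drawn. The density bound, Lemma 3.4 for $v$ and $-v$, and Lemma A.1 give
$$\mathbb E[e^{tZ_i}\mid\text{past}]\le1+2\cdot40\eta\cdot5=1+400\eta .$$
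Hence $\mathbb Ee^{t\sum_iZ_i}\le e^{400\eta T}$, and Markov's inequality bounds the probability of (13) by $e^{-(t-400)\eta T}$. Integrating over $t$ and letting $s$ decrease to $2\|w-x\|+16\sigma$ gives the second moment bound. ∎

### A.6 Proof of Proposition 3.6

Let $r=\operatorname{dist}(w,\mathcal X)$. Run Algorithm 1 with $\pi\equiv2^{-n}$, $\eta=\epsilon/500$ and $T=\lceil(1+\epsilon)n\rceil$. Then $(1-233\eta)T\ge n$ and $\eta T\ge1/500$. By Proposition 3.5, we obtain a list of at most $Cn^8$ points whose expected squared distance from $w$ is at most $C\epsilon^{-2}(r^2+\sigma^2)$.

Apply the same procedure with $\epsilon=1$ to this list, and once more to the result. With $\ell=\log_2(n+1)$, these two runs cost $O(\ell)$ comparisons. They leave first $O(\ell)$ points and then $J=O(\log(\ell+1))$ points. Conditioning on each preceding list shows that the error bound changes only by a constant factor.

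Now scan the $J$ points, comparing each with the current winner by a majority of $2J^2+1$ responses. This costs $O(J^3)=O(\ell)$ comparisons. By Lemma A.1, the final winner is farther from $w$ than the best of the $J$ points by at most a sum of $J$ terms, each of $L^2$ norm at most $C/(kJ)$. This sum has $L^2$ norm at most $C\sigma$.

For the last statement, take every majority over $R$ times as many responses. The argument used the noise only through Lemma A.1, so $k$ is replaced by $k\sqrt R$. ∎

### A.7 Proof of Proposition 3.7

Translate so that $w_0=0$. Let $s=\|w\|$, let $x_*$ be a nearest codeword to $w$, and let $r=\|w-x_*\|$.

**Finding a line.** Let $\mathcal V=\{v_i\}$ consist of $0$ and the points $j\delta x/\|x\|$, for nonzero $x\in\mathcal X$ and integers $|j|\le1/\delta$. Ask $M=\lceil\delta^{-2}\ln(2|\mathcal V|)\rceil$ queries $(g_j,0)$ with independent $g_j\sim\gamma$, and put
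$$\widehat v=\frac1M\sum_jY_jg_j .$$
By rotational symmetry, $v:=\mathbb E\widehat v=\beta w$ for some $\beta\ge0$. For $s>0$,
$$1\ge\beta s=\mathbb E\Big[|G_1|\tanh\frac{ks|G_1|}{2\|G\|}\Big]\ge\frac16\tanh\frac s{8\sigma},$$
where $\tanh\infty=1$. The last step restricts to the event $\{|G_1|\ge\frac12,\ \|G\|\le2\sqrt d\}$, which has probability above $1/3$. Thus $1/\beta\le C(s+\sigma)$.

Project $v$ onto the span of $x_*$ and round. By Pythagoras, this gives $v_*\in\mathcal V$ with $\|v-v_*\|^2\le\beta^2r^2+\delta^2$.

For a probability vector $p$, write $v_p=\sum_ip_iv_i$. Following [16], choose $p$ to minimize
$$Q(p)=\tfrac12\|\widehat v-v_p\|^2+\tfrac12\textstyle\sum_ip_i\|\widehat v-v_i\|^2 .$$
The function $Q$ is affine in $p$ apart from the term $\frac12\|v_p\|^2$. First-order optimality, compared with the point mass at $v_*$, therefore gives
$$\|\widehat v-v_*\|^2\ge Q(p)+\tfrac12\|v_p-v_*\|^2=\|\widehat v-v_p\|^2+\tfrac12\textstyle\sum_ip_i\|v_i-v_*\|^2 .$$
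With $\xi=\widehat v-v$, this rearranges to
$$\|v-v_p\|^2-\|v-v_*\|^2\le\sum_ip_i\Big(2\xi^T(v_i-v_*)-\tfrac12\|v_i-v_*\|^2\Big)\le2\max_{v_i\ne v_*}\frac{(\xi^T(v_i-v_*))^2}{\|v_i-v_*\|^2},$$
with an empty maximum read as zero. For a unit vector $u$, the variable $|Y_jg_j^Tu|$ is the absolute value of a standard Gaussian. So $\xi^Tu$ is subgaussian with variance proxy $C/M$, and the maximum has expectation at most $C\ln(2|\mathcal V|)/M\le C\delta^2$.

Let $u$ now be a unit vector whose span contains $v_p$. This line contains $v_p/\beta$, so
$$\mathbb E\operatorname{dist}(w,\mathbb Ru)^2\le r^2+C\delta^2(s^2+\sigma^2).\tag{14}$$
This also holds when $s=0$.

**Searching the line.** Let $t_*=u^Tw$. Queries with normal $u$ are one-dimensional comparisons for $t_*$. Define
$$\mathcal T=\big\{j\delta\ell:\ j\in\mathbb Z,\ |j|\le\delta^{-3},\ \ell\in\{\sigma\}\cup\{\|x\|:x\in\mathcal X\}\big\}.$$
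Let $R$ be the least odd integer with $R\ge\delta^{-2}$. Apply Proposition 3.6 to $\mathcal T$ in dimension one, with $\epsilon=1$ and this $R$. It returns $\widehat t$ with
$$\mathbb E[(\widehat t-t_*)^2\mid u]\le C\operatorname{dist}(t_*,\mathcal T)^2+C\delta^2\sigma^2.$$
Finally, compare $\widehat tu$ with $0$ by a majority of $R$ responses, unless they coincide, and output the winner $\widehat W=\bar tu$. In total we have used at most $C\delta^{-2}(n+\log_2(1/\delta))$ comparisons.

**Error.** Suppose first that some $\ell\in\{\sigma,\|x_*\|\}$ satisfies $\delta^2s\le\ell\le2s+\sigma$. Then $|t_*|\le\delta^{-2}\ell$, so $\operatorname{dist}(t_*,\mathcal T)\le\delta(2s+\sigma)$. Lemma A.1 in dimension one gives $\mathbb E(\bar t-t_*)^2\le C\delta^2(s^2+\sigma^2)$. Adding (14) proves the claim by Pythagoras.

Otherwise $\sigma<\delta^2s$, and either $\|x_*\|<\delta^2s$ or $\|x_*\|>2s$. In both cases $r\ge(1-\delta^2)s$, so $s^2\le r^2+2\delta^2s^2$. The origin took part in the final comparison, so Lemma A.1 gives
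$$\mathbb E\|\widehat W-w\|^2\le(s+C\sigma)^2\le(1+C\delta^2)s^2\le r^2+C\delta^2s^2.\qquad∎$$
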